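# Limits of Pay-as-you-go Reasoning for Description Logic Fragments Defined by Axiom Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Consequence-based calculi for the description logic $\mathcal{ALCHOIQ}$ aim to be worst-case optimal on each of its well-known proper fragments. We show that no calculus can extend this guarantee to all fragments defined by axiom patterns, where a fragment consists of the finite sets of renamings of finitely many fixed axioms. For every sound calculus with polynomially checkable derivations, we construct a single axiom whose fragment can be classified in polynomial time, but on which the calculus needs refutations of length exponential in the number of axioms. For deterministic algorithms, an $\mathcal{ALCO}$ axiom suffices. The axiom depends on the reasoner and has nested quantifiers; no complexity-theoretic assumption is used.

These bounds rest on a construction showing that every problem in NExpTime is polynomial-time Turing equivalent to satisfiability in a fragment defined by one axiom. We also show that some calculus has exponentially bounded refutations on all ExpTime fragments if and only if some propositional proof system simulates all others with quasi-polynomial overhead.

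## 1 Introduction

Reasoning in expressive description logics (DLs) is hard in the worst case, but an individual ontology rarely uses everything that its language offers. A general-purpose reasoner should therefore be *pay-as-you-go*: on an ontology from an easier fragment, it should match an algorithm designed for that fragment [Steigmiller and Glimm, 2015].

Consequence-based (CB) calculi have turned this aim into a formal guarantee. They originated in lightweight and Horn DLs [Baader et al., 2005; Kazakov, 2009] and were gradually extended to more expressive ones [Bate et al., 2016]. Tena Cucala et al. [2018; 2021] gave a CB calculus for $\mathcal{ALCHOIQ}$, which is NExpTime-complete. They state that it runs in polynomial time on $\mathcal{ELHO}$, and in exponential time on $\mathcal{ALCHIQ}$, $\mathcal{ALCHOQ}$, $\mathcal{ALCHOI}$ and Horn ontologies. Each of these fragments is specified by selecting rows from a table of axiom patterns, and optimality is claimed for the *well-known* fragments. It is natural to ask whether a better calculus could be optimal for every table of patterns. The question also arises when ontologies are generated from templates [Forssell et al., 2018].

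Complexity theory gives a negative answer for arbitrary *sets* of inputs. Messner [1999] showed that coNE-hard problems have no optimal proof system, and Chen et al. [2014] studied the corresponding sequences of easy instances on which a given algorithm or proof system performs badly. Such a sequence is not a fragment. The axioms of a fragment can be freely renamed and combined, and doing this to the axioms produced by a standard hardness reduction restores the hardness of the logic.

Where DL fragments have been classified systematically, the outcome is a short list of complexity classes; this is so for the fragments of $\mathcal{ALC}$ obtained by restricting Boolean operators and quantifiers [Meier and Schneider, 2011]. No such list can be expected for the data complexity of $\mathcal{ALCF}$ ontologies [Lutz and Wolter, 2017], but there the terminology is fixed and the problems lie in coNP. Bodirsky and Grohe [2008] showed that every decision problem is polynomial-time Turing equivalent to a constraint satisfaction problem over an infinite structure, but their relations need not be definable in any DL. We know of no previous result that limits pay-as-you-go behaviour on classes of ontologies closed under renaming and union.

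In this paper, we prove such limits. We first show that fragments defined by a single pattern realise every problem in NExpTime, up to polynomial-time Turing reductions. The pattern uses one role, one individual and six concept names, all of which may be renamed, and the concept names may be identified with each other. We then show that every sound calculus needs exponentially long refutations on some tractable fragment of this kind. This covers all expansion strategies, term orders and additional inference rules, as long as derivations can be checked in polynomial time.

The guarantee can be extended to any computable list of fragments with known algorithms, so our result identifies where extension must stop. Finally, we consider the weaker aim of staying exponential on all ExpTime fragments. For refutation length, it turns out to be equivalent to a quasi-polynomial version of the problem of Krajíček and Pudlák [1989] on optimal proof systems.

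## 2 Preliminaries

**Description logics.** We use the standard syntax and semantics of $\mathcal{ALCHOIQ}$, with numbers in unary. An *ontology* is a finite set of concept and role inclusions, and $|\mathcal O|$ is the length of its encoding. Concepts may be nested; we regard normalisation as part of a reasoner. Satisfiability is in NExpTime [Tobies, 2000; Pratt-Hartmann, 2005].

We write $C\to D$ for $\neg C\sqcup D$, and use $\leftrightarrow$ accordingly. The expressions $\exists R^j.C$ and $\forall R^j.C$ denote $j$ nested restrictions. A *query clause* is an inclusion between a conjunction and a disjunction of concept names, either of which may be empty. It is *trivial* if some name occurs on both sides.

**Fragments.** A *pattern* is an axiom. An *instance* of it is obtained by mapping concept names to concept names, role names to role names, and individuals to individuals, not necessarily injectively. For a finite set $\Gamma$ of patterns, a *$\Gamma$-ontology* is a finite set of instances of members of $\Gamma$. The class of all $\Gamma$-ontologies is a *fragment*. Membership in it can be tested in polynomial time by matching.

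We write $\mathrm{Sat}(\Gamma)$ for the set of satisfiable $\Gamma$-ontologies, and identify a pattern $P$ with $\{P\}$. A fragment is *tractable* if entailment of query clauses by its ontologies is in PTime. Satisfiability and classification are then in PTime as well.

Once long conjunctions and disjunctions are split, the normal forms of $\mathcal{ELHO}$ and $\mathcal{ALCHOI}$ in [Tena Cucala et al., 2018] are fragments in this sense. So are their other normal forms, for each bound on the numbers.

**Calculi.** Following Cook and Reckhow [1979], a *calculus* is a polynomial-time decidable relation "$\pi$ is a refutation of $\mathcal O$" such that only unsatisfiable ontologies have refutations. Every sound reasoning procedure, deterministic or not, gives a calculus whose refutations are the records of its runs that report unsatisfiability. A calculus is *exponentially bounded* on a fragment if there is a polynomial $p$ such that each unsatisfiable $\mathcal O$ in the fragment has a refutation of length at most $2^{p(|\mathcal O|)}$.

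A *propositional proof system* is a polynomial-time decidable relation "$\pi$ is a proof of $\varphi$" under which exactly the tautologies have proofs. A system $\Pi^*$ is *quasi-optimal* if for each system $\Pi$ there is a $k$ with the following property: whenever $\varphi$ has a $\Pi$-proof $\pi$, it has a $\Pi^*$-proof of length at most $2^{(2+\log(|\varphi|+|\pi|))^k}$.

**Automata.** A (cellular) *automaton* $M$ consists of a finite set $Q\supseteq\{\triangleright,0,1,\square\}$ and a function $\delta:Q^3\to 2^Q$. It is *deterministic* if each value of $\delta$ has at most one element.

For $w=w_1\cdots w_n\in\{0,1\}^n$, let $N=2^{n+1}$. The *initial row* of $w$ is $\triangleright\,w\,\square^{N-n-1}$. A *run* on $w$ is a map $\rho:\mathbb Z_N^2\to Q$ such that $\rho(0,0)\cdots\rho(0,N-1)$ is the initial row and, for $0<t<N$ and all $p$,
$$\rho(t,p)\in\delta\big(\rho(t-1,p-2),\ \rho(t-1,p-1),\ \rho(t-1,p)\big).$$
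The set of words that have a run is $L(M)$.

From a nondeterministic one-tape Turing machine $T$ one can compute in polynomial time an automaton $M_T$, deterministic if $T$ is, with the following properties.

- **T1.** If $T$ has an accepting computation on $w$, of any length, then $w\in L(M_T)$.
- **T2.** If all computations of $T$ on $w$ reject within $2^{|w|}$ steps, then $w\notin L(M_T)$.

This is the usual computation table. Row $t$ is the configuration after $t$ steps, rotated by $t$ places. The scanned cell records the state and the next transition, and $\triangleright$ is the scanned left end marker before a first move that we may assume to be forced. An accepting configuration is repeated, and $\delta$ never produces a rejecting state. The head cannot wrap around in $N-1$ steps.

## 3 Single-Pattern Fragments of $\mathcal{ALCOIQ}$

We associate with each automaton $M$ a pattern $P_M$ whose fragment is exactly as hard as $L(M)$. Making it *at least* as hard is routine. The difficulty is that instances of the pattern can be combined in unintended ways, and none of these combinations may create a harder problem.

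In the remainder of this section we define $P_M$ and then state its properties and their consequences. All proofs are in the appendices.

### 3.1 Definition of the Pattern

Throughout this section we fix an automaton $M=(Q,\delta)$. We work first in an auxiliary vocabulary with two roles $h$ and $v$ and two sorts of concept names.

- The *global* names are $\mathsf{Zero}^h$, $\mathsf{Zero}^v$, and $A_q$ for $q\in Q$.
- The *local* names have the form $U_X$, where $X$ is a *node* and $U$ is one of the eight *kinds* $\mathsf{Bit}^h,\mathsf{Bit}^v,\mathsf{Low}^h,\mathsf{Low}^v,\mathsf{Upto},\mathsf{In},\mathsf{Out},\mathsf{Sel}$.

We let $c$ range over $\{h,v\}$, write $\bar c$ for the other role, and define
$$\mathsf{Set}_c(C,D)=(D\to\forall c.C)\sqcap(\neg D\to\forall c.\neg C).$$

The concepts in Table 1 describe a run of $M$ using two binary counters, as in the torus construction of Tobies [2000]. Each node holds one bit of each counter. The input word is spelled by a path of nodes, as in [Bodirsky and Grohe, 2008].

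| Concept | | Conjuncts |
|---|---|---|
| $\mathsf{First}(X)$ | (1) | $\mathsf{Low}^c_X\leftrightarrow\neg\mathsf{Bit}^c_X$ |
| | (2) | $\mathsf{Set}_c(\mathsf{Bit}^c_X,\neg\mathsf{Bit}^c_X)\sqcap\mathsf{Set}_{\bar c}(\mathsf{Bit}^c_X,\mathsf{Bit}^c_X)$ |
| | (3) | $\mathsf{Upto}_X\leftrightarrow\mathsf{Zero}^h$ |
| $\mathsf{Next}_a(X,Y)$ | (4) | $\mathsf{Low}^c_Y\leftrightarrow(\mathsf{Low}^c_X\sqcap\neg\mathsf{Bit}^c_Y)$ |
| | (5) | $\mathsf{Set}_c(\mathsf{Bit}^c_Y,\neg(\mathsf{Bit}^c_Y\leftrightarrow\mathsf{Low}^c_X))\sqcap\mathsf{Set}_{\bar c}(\mathsf{Bit}^c_Y,\mathsf{Bit}^c_Y)$ |
| | (6) | $\mathsf{Upto}_Y\leftrightarrow(\mathsf{Zero}^h\sqcup\exists h.\mathsf{Upto}_X)$ |
| | (7) | $(\mathsf{Zero}^v\sqcap\mathsf{Upto}_Y\sqcap\neg\mathsf{Upto}_X)\to A_a$ |
| $\mathsf{Last}(X)$ | (8) | $(\mathsf{Zero}^c\leftrightarrow\mathsf{Low}^c_X)\sqcap\exists c.\top$ |
| | (9) | $\bigsqcup_{q}A_q$, and $\neg(A_q\sqcap A_{q'})$ for $q\ne q'$ |
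| | (10) | $(\mathsf{Zero}^v\sqcap\mathsf{Zero}^h)\to A_\triangleright$ |
| | (11) | $(\mathsf{Zero}^v\sqcap\neg\mathsf{Upto}_X)\to A_\square$ |
| | (12) | $\big(\neg\mathsf{Zero}^v\sqcap\exists v.(A_{q_3}\sqcap\exists h.(A_{q_2}\sqcap\exists h.A_{q_1}))\big)\to\bigsqcup_{q\in\delta(q_1,q_2,q_3)}A_q$ |

*Table 1: Concepts describing a run, for $a\in\{0,1\}$. Conjuncts are taken for both values of $c$ and all $q_1,q_2,q_3\in Q$.*

An arbitrary set of such concepts describes a graph, which need not be a path. We therefore add guards. The name $\mathsf{Sel}_X$ selects a part of the model for an end node $X$. Within that part, $\mathsf{In}$ and $\mathsf{Out}$ activate the walks from start nodes to $X$:
$$\begin{aligned}
\mathsf{First}'(X)&=\mathsf{In}_X\sqcap(\mathsf{Out}_X\to\mathsf{First}(X)),\\
\mathsf{Next}'_a(X,Y)&=(\mathsf{In}_X\to\mathsf{In}_Y)\sqcap(\mathsf{Out}_Y\to\mathsf{Out}_X)\sqcap\big((\mathsf{In}_X\sqcap\mathsf{Out}_Y)\to\mathsf{Next}_a(X,Y)\big),\\
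\mathsf{Last}'(X)&=\mathsf{Sel}_X\to\big(\mathsf{Out}_X\sqcap\forall h.\mathsf{Sel}_X\sqcap\forall v.\mathsf{Sel}_X\sqcap(\mathsf{In}_X\to\mathsf{Last}(X))\big).
\end{aligned}$$

A renaming could still swap $h$ with $v$, or use a global name as a local one. To exclude this, we express the entire vocabulary with one role and one concept name per node. The devices we use come from modal logic [Thomason, 1974; Chagrov and Rybakov, 2003].

**Definition 1.** The *colours* are a symbol $*$, the roles $h$ and $v$, the global names, and the eight kinds. We identify them with $0,\dots,m-1$. For a role name $R$, let
$$H_j=\exists R^j.\top\sqcap\forall R^{j+1}.\bot\quad(j\le m),\qquad \mathsf{Col}_j=\exists R.H_j\sqcap\exists R.H_m\quad(j<m),$$
and let $\mathsf{Main}=\mathsf{Col}_*$. We take nodes to be concept names. The translation $\cdot^\dagger$ of $\mathcal{ALC}$ concepts over the auxiliary vocabulary commutes with the Boolean operators, treats $\forall c.C$ as $\neg\exists c.\neg C$, and satisfies
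$$A^\dagger=\mathsf{Col}_A,\qquad (U_X)^\dagger=\exists R.(\mathsf{Col}_U\sqcap X),\qquad(\exists c.C)^\dagger=\exists R.\big(\mathsf{Col}_c\sqcap\exists R.(\mathsf{Main}\sqcap C^\dagger)\big)$$
for global names $A$ and local names $U_X$.

Table 2 lists the components of our pattern. The individual $o$ acts as a spy point [Blackburn and Seligman, 1995]. It is only required to see certain elements, so instances that share it do not interfere.

| Component | | Inclusions |
|---|---|---|
| $\mathsf{Start}(R,X)$ | (13) | $\mathsf{Main}\sqsubseteq\mathsf{First}'(X)^\dagger$ |
| $\mathsf{Edge}_a(R,X,Y)$ | (14) | $\mathsf{Main}\sqsubseteq\mathsf{Next}'_a(X,Y)^\dagger$ |
| $\mathsf{End}(R,X,o)$ | (15) | $\mathsf{Main}\sqsubseteq\mathsf{Last}'(X)^\dagger$ |
| | (16) | $\{o\}\sqsubseteq\exists R.(\mathsf{Main}\sqcap(\mathsf{Sel}_X)^\dagger)$ |
| | (17) | $\mathsf{Org}_X\sqsubseteq\exists R^-.\{o\}$ and $\{o\}\sqsubseteq{\le}1\,R.\mathsf{Org}_X$ |
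| | (18) | $\mathsf{Main}\sqsubseteq{\le}1\,R^-.\mathsf{Col}_c$ and $\mathsf{Col}_c\sqsubseteq{\le}1\,R^-.\mathsf{Main}$, for $c\in\{h,v\}$ |

*Table 2: Components of $P_M$, where $\mathsf{Org}_X=\mathsf{Main}\sqcap(\mathsf{Sel}_X\sqcap\mathsf{Zero}^h\sqcap\mathsf{Zero}^v)^\dagger$. Rows (17) and (18) are omitted if $M$ is deterministic.*

**Definition 2.** The pattern $P_M$ is $\top\sqsubseteq K$, where $K$ is the conjunction of $C\to D$ over all inclusions $C\sqsubseteq D$ in
$$\mathsf{Start}(R,X_1)\cup\mathsf{Edge}_0(R,X_2,X_3)\cup\mathsf{Edge}_1(R,X_4,X_5)\cup\mathsf{End}(R,X_6,o).$$

The pattern can be computed from $M$ in polynomial time. If $M$ is deterministic, then $P_M$ is in $\mathcal{ALCO}$, and its nominal serves only to make the assertion (16).

### 3.2 The Fragments and their Properties

Let $\mathcal O$ be a $P_M$-ontology and $R$ a role name in it. The *diagram* $G_R$ has the concept names of $\mathcal O$ as nodes. Each instance with role $R$ contributes the following, according to its renaming:

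- the image of $X_1$ as a start node;
- the image of $(X_2,X_3)$ as an edge labelled $0$;
- the image of $(X_4,X_5)$ as an edge labelled $1$;
- the image of $X_6$ as an end node.

For an end node $Z$, let $W(Z)$ be the set of labels of the directed walks from start nodes to $Z$. Walks may be empty and may repeat nodes. We call $Z$ *good* if $W(Z)=\emptyset$, or $W(Z)=\{w\}$ for some $w\in L(M)$.

**Theorem 1 (Characterisation).** *A $P_M$-ontology is satisfiable if and only if all end nodes of all its diagrams are good. A satisfiable $P_M$-ontology entails only trivial query clauses.*

For $w\in\{0,1\}^n$, let $\mathcal O_{M,w}$ consist of $n+2$ instances of $P_M$ with the same role and individual. One makes $Y_0$ a start node, one makes $Y_n$ an end node, and for each $1\le i\le n$ one adds an edge from $Y_{i-1}$ to $Y_i$ labelled $w_i$. All remaining concept names of these instances are fresh and distinct. This ontology can be computed from $M$ and $w$ in polynomial time.

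**Proposition 1.** *The ontology $\mathcal O_{M,w}$ is satisfiable if and only if $w\in L(M)$. Moreover, $\mathrm{Sat}(P_M)$ is polynomial-time Turing equivalent to $L(M)$, and $P_M$ is tractable if and only if $L(M)$ is in PTime.*

Fragments therefore do not fall into the few complexity classes seen among the familiar sublogics.

**Theorem 2 (Universality).** *For each $L$ in NExpTime there is an $\mathcal{ALCOIQ}$ pattern $P$ such that $\mathrm{Sat}(P)$ is polynomial-time Turing equivalent to $L$. If $L$ is in ExpTime, then $P$ can be chosen in $\mathcal{ALCO}$.*

**Corollary 1.** *There is an $\mathcal{ALCO}$ pattern whose satisfiability problem is neither in PTime nor ExpTime-hard. It is undecidable whether a given $\mathcal{ALCO}$ pattern is tractable.*

Our main result combines Proposition 1 with a diagonal argument of the kind used by Messner [1999] and Chen et al. [2014].

**Theorem 3 (Lower bound).**

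1. *For every calculus there are a tractable $\mathcal{ALCOIQ}$ pattern $P$ and, for all sufficiently large $n$, an unsatisfiable $P$-ontology with $n+2$ axioms all of whose refutations have length $2^{\Omega(n)}$.*
2. *For every deterministic algorithm deciding $\mathcal{ALCO}$ satisfiability there are a tractable $\mathcal{ALCO}$ pattern $P$ and, for all sufficiently large $n$, an unsatisfiable $P$-ontology with $n+2$ axioms on which the algorithm takes $2^{\Omega(n)}$ steps.*

*In both cases the ontologies have size $O(n\log n)$ and are computable in time polynomial in $n$.*

Part 1 concerns shortest refutations, so it cannot be avoided by better search. For example, the derivations of a sound CB system, with contexts and orders chosen freely, form one calculus. A single tractable fragment is then hard for all its expansion strategies at once.

Part 2 is tight up to a polynomial in the exponent, since $\mathcal{ALCO}$ is in ExpTime. Strengthening part 1 beyond all bounds $2^{p(n)}$ with $p$ a polynomial would separate NExpTime from its complement.

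The pattern has to depend on the reasoner. Levin's [1973] interleaving technique accommodates any effective list of fragments.

**Proposition 2.** *Let $(\Gamma_i,\mathcal A_i)_{i\ge1}$ be a computable sequence in which $\mathcal A_i$ is an algorithm deciding satisfiability of $\Gamma_i$-ontologies. Then some algorithm for $\mathcal{ALCHOIQ}$ satisfiability runs, for each $i$, in time polynomial in the input size and the running time of $\mathcal A_i$ on all $\Gamma_i$-ontologies.*

Theorem 3 leaves room for a calculus that goes beyond exponential cost only on fragments outside ExpTime. Our last result determines when such a calculus exists.

**Theorem 4.** *The following are equivalent.*

1. *Some calculus is exponentially bounded on every fragment of $\mathcal{ALCHOIQ}$ whose satisfiability problem is in ExpTime.*
2. *Some calculus is exponentially bounded on every tractable fragment defined by a single $\mathcal{ALCOIQ}$ pattern.*
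3. *A quasi-optimal propositional proof system exists.*

In particular, a reasoner for $\mathcal{ALCHOIQ}$ that runs in exponential time on every tractable fragment would yield a quasi-optimal proof system. The existence of optimal proof systems is a long-standing open problem [Krajíček and Pudlák, 1989; Egidy and Glaßer, 2024], and as far as we know the quasi-polynomial version is open too. A negative answer would imply $\mathrm{NP}\ne\mathrm{coNP}$.

We end the section with an example of how instances interact.

**Example 1.** Assume that $01\in L(M)$. The ontology $\mathcal O_{M,01}$ is satisfiable. Its diagram has a start node $Y_0$, an end node $Y_2$, and edges $Y_0\xrightarrow{0}Y_1\xrightarrow{1}Y_2$. We extend it in four ways, always using fresh names for the unmentioned parts of the new instances.

- Adding $Y_0\xrightarrow{0}V\xrightarrow{1}Y_2$ preserves satisfiability. The nodes $V$ and $Y_1$ can hold the same bits.
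- Adding an edge from $Y_1$ into a new cycle with no way back also preserves satisfiability. We can make $\mathsf{Out}$ false on the cycle, which switches it off.
- Adding a loop $Y_1\xrightarrow{1}Y_1$ makes the ontology unsatisfiable, whatever $M$ is. Now $W(Y_2)$ contains both $01$ and $011$, and one initial row cannot spell both.
- Adding the same loop with a different role name has no effect, because it belongs to another diagram. ◁

## 4 Conclusion and Future Work

We have shown that pay-as-you-go guarantees can cover any effective list of fragments with known algorithms, but cannot cover all fragments defined by axiom patterns. Every calculus is exponential on a tractable fragment given by one pattern. The restriction to well-known fragments in [Tena Cucala et al., 2018] thus cannot simply be dropped by designing a better calculus.

Our patterns are large and artificial, and two restricted versions of the question remain open. First, our patterns have nested quantifiers and are renamed before normalisation. We do not know whether Theorems 2 and 3 hold for patterns of role depth one. Second, our tractable fragments do not contain $\mathcal{EL}$. Fragments that are required to contain $\mathcal{EL}$ or $\mathcal{ALC}$ may have a simpler classification.

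## A Proof of the characterisation

We treat the three layers of the construction in turn. We say that an interpretation *satisfies* a concept if all its elements belong to the concept.

### A.1 Paths

For $w\in\{0,1\}^n$ and nodes $Y_0,\dots,Y_n$, not necessarily distinct, the *chain for $w$* is the conjunction of $\mathsf{First}(Y_0)$, $\mathsf{Last}(Y_n)$, and $\mathsf{Next}_{w_i}(Y_{i-1},Y_i)$ for $1\le i\le n$.

**Lemma 1.**

1. *If $\mathcal J$ satisfies a chain for $w$ and a chain for $w'$, then $w=w'$.*
2. *Suppose that $\mathcal J$ satisfies a chain for $w$. Suppose also that either $M$ is deterministic, or $h$ and $v$ are inverse functional and $\mathsf{Zero}^h\sqcap\mathsf{Zero}^v$ has at most one element. Then $w\in L(M)$.*
3. *If $w\in L(M)$, then the chain for $w$ on distinct nodes is satisfied by an interpretation in which $h$ and $v$ are permutations and $\mathsf{Zero}^h\sqcap\mathsf{Zero}^v$ has exactly one element.*

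*Proof.* Let $\mathcal J$ satisfy a chain for $w$, and let $N=2^{n+1}$. The *address* of an element $d$ is the pair $(t,p)\in\mathbb Z_N^2$ in which bit $i$ of $t$ is $1$ iff $d$ is in $\mathsf{Bit}^v_{Y_i}$, and bit $i$ of $p$ is $1$ iff $d$ is in $\mathsf{Bit}^h_{Y_i}$. The *label* $\lambda(d)$ is the unique $q$ with $d$ in $A_q$, given by (9).

By (1), (4) and induction, $\mathsf{Low}^c_{Y_i}$ holds exactly where bits $0,\dots,i$ of the corresponding counter are zero. By (2) and (5), an $h$-edge therefore decrements $p$ modulo $N$ and preserves $t$, and a $v$-edge decrements $t$ and preserves $p$. By (8), $\mathsf{Zero}^h$ means $p=0$, $\mathsf{Zero}^v$ means $t=0$, and every element has both kinds of successor. Hence every address occurs.

By (3), (6) and induction, $\mathsf{Upto}_{Y_i}$ holds exactly where $p\le i$. By (7), (10) and (11), every element with address $(0,p)$ is labelled by position $p$ of the initial row of $w$.

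For claim 1, take an element of $\mathsf{Zero}^h\sqcap\mathsf{Zero}^v$ and follow an $h$-path until it first returns to $\mathsf{Zero}^h$. The labels after the first element spell the initial row of $w$ backwards. The path and its labels were chosen without reference to local names, so they also spell the initial row of $w'$ backwards. Thus $w=w'$.

For claim 2, let $d$ have address $(t,p)$ with $t>0$. Take a $v$-successor $e_3$ of $d$, an $h$-successor $e_2$ of $e_3$, and an $h$-successor $e_1$ of $e_2$. Then $e_1,e_2,e_3$ have addresses $(t-1,p-2)$, $(t-1,p-1)$, $(t-1,p)$, and (12) gives
$$\lambda(d)\in\delta(\lambda(e_1),\lambda(e_2),\lambda(e_3)).$$
So the labels form a run, provided that they depend only on addresses. If $M$ is deterministic, this follows by induction on $t$. In the other case, two elements with address $(t,p)$ both reach the unique element with address $(0,0)$ by $p$ steps along $h$ followed by $t$ steps along $v$. By inverse functionality, they are equal.

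For claim 3, use the domain $\mathbb Z_N^2$, with $h$ and $v$ the two decrement maps. Label the elements by a run, and give the other names the meanings established above. All of (1)–(12) then hold. ∎

### A.2 Diagrams

An interpretation *respects* a diagram $G$ if it satisfies $\mathsf{First}'(X)$ for each start node $X$, $\mathsf{Next}'_a(X,Y)$ for each edge $X\xrightarrow{a}Y$, and $\mathsf{Last}'(X)$ for each end node $X$. It is *anchored at $Z$* if $h$ and $v$ are inverse functional and $\mathsf{Sel}_Z\sqcap\mathsf{Zero}^h\sqcap\mathsf{Zero}^v$ has at most one element.

**Lemma 2.** *Let $Z$ be an end node of $G$.*

1. *Suppose that $\mathcal J$ respects $G$, that $\mathsf{Sel}_Z^{\mathcal J}\neq\emptyset$, and that $M$ is deterministic or $\mathcal J$ is anchored at $Z$. Then $Z$ is good.*
2. *If $Z$ is good, then some $\mathcal J_Z$ respects $G$, is anchored at $Z$, and interprets $\mathsf{Sel}_Z$ as its whole domain and $\mathsf{Sel}_X$ as empty for $X\ne Z$.*

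*Proof.* For claim 1, let $\mathcal J'$ be the restriction of $\mathcal J$ to $\mathsf{Sel}_Z^{\mathcal J}$. By $\mathsf{Last}'(Z)$, this set is closed under $h$- and $v$-successors. Its elements therefore belong to the same $\mathcal{ALC}$ concepts in $\mathcal J'$ as in $\mathcal J$.

Consider a walk $Y_0,\dots,Y_n=Z$ from a start node, with label $w$. Then $\mathcal J'$ satisfies $\mathsf{In}_{Y_0}$ and $\mathsf{Out}_{Y_n}$. Propagating along the walk, it satisfies $\mathsf{In}_{Y_i}$ and $\mathsf{Out}_{Y_i}$ for all $i$. All guards on the walk thus hold, and $\mathcal J'$ satisfies the chain for $w$. Lemma 1(2) gives $w\in L(M)$. Since $\mathcal J'$ does not depend on the walk, Lemma 1(1) shows that all such walks have the same label.

For claim 2, call a node *live* if it is reachable from a start node and reaches $Z$. We fix the guards as follows, making each of them empty unless stated otherwise:

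- $\mathsf{In}_X$ is the whole domain if $X$ is reachable from a start node;
- $\mathsf{Out}_X$ is the whole domain if $X$ reaches $Z$;
- $\mathsf{Sel}_Z$ is the whole domain.

To respect $G$, it remains to satisfy $\mathsf{First}$ at the live start nodes, $\mathsf{Next}_a$ on the edges between live nodes, and $\mathsf{Last}(Z)$ if $Z$ is live.

If $W(Z)=\emptyset$, then no node is live. We take one element and make all remaining symbols empty.

Otherwise $W(Z)=\{w\}$ with $w\in L(M)$. Let $X$ be live and fix a walk from $X$ to $Z$. Every walk from a start node to $X$ extends along it to a walk labelled $w$. Hence all walks from start nodes to $X$ have the same label, which is a prefix of $w$. Let $i(X)$ be its length. Live start nodes have $i(X)=0$, and $i(Z)=|w|$. Each edge $X\xrightarrow{a}Y$ between live nodes has $i(Y)=i(X)+1$ and $a=w_{i(Y)}$.

Take the interpretation from Lemma 1(3), on new nodes $Y_0,\dots,Y_n$. Give the $\mathsf{Bit}$, $\mathsf{Low}$ and $\mathsf{Upto}$ names of each live $X$ the extensions of those of $Y_{i(X)}$. Make these names empty for the other nodes of $G$. Each remaining requirement is now a conjunct of the chain for $w$, and the interpretation is anchored at $Z$. ∎

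### A.3 Combining the models

Fix a role name $R$, and let $\mathcal I$ be an interpretation with $\mathsf{Main}^{\mathcal I}\ne\emptyset$. Its *$R$-decoding* $\mathcal J$ has domain $\mathsf{Main}^{\mathcal I}$. It interprets each auxiliary concept name $B$ as $(B^\dagger)^{\mathcal I}\cap\mathsf{Main}^{\mathcal I}$. A pair $(d,e)$ from its domain is in $c^{\mathcal J}$ iff some element of $\mathsf{Col}_c^{\mathcal I}$ is an $R$-successor of $d$ and an $R$-predecessor of $e$. Induction on $\mathcal{ALC}$ concepts $C$ gives
$$C^{\mathcal J}=(C^\dagger)^{\mathcal I}\cap\mathsf{Main}^{\mathcal I}.\tag{19}$$

*Proof of Theorem 1.* Let $\mathcal O$ be a $P_M$-ontology, which we may assume to be nonempty.

**From a model to good end nodes.** Let $\mathcal I\models\mathcal O$, and let $Z$ be an end node of $G_R$. By (16), the $R$-decoding $\mathcal J$ exists and $\mathsf{Sel}_Z^{\mathcal J}\ne\emptyset$. By (13)–(15) and (19), $\mathcal J$ respects $G_R$.

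If $M$ is nondeterministic, then (17) shows that $\mathsf{Org}_Z$ has at most one element. By (18), an element of $\mathsf{Main}$ has at most one $R$-predecessor in $\mathsf{Col}_c$, and that predecessor has at most one $R$-predecessor in $\mathsf{Main}$. Thus $\mathcal J$ is anchored at $Z$. In either case, $Z$ is good by Lemma 2(1).

**From good end nodes to a model.** For each role name $R$ of $\mathcal O$ and each end node $Z$ of $G_R$, take $\mathcal J_Z$ from Lemma 2(2). We turn it into an *$R$-block*, which has four sorts of elements.

- The *main elements* are those of $\mathcal J_Z$. The intended colours of $d$ are $*$ and the global names that hold at $d$.
- For each $c$ and each $(d,e)\in c^{\mathcal J_Z}$ there is a *link*, with intended colour $c$. It has an $R$-edge from $d$ and an $R$-edge to $e$.
- For each main element $d$ and kind $U$ there is a *tag* $(d,U)$, with intended colour $U$. It has an $R$-edge from $d$.
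- The *ruler* consists of $r_0,\dots,r_m$, with an $R$-edge from $r_{j+1}$ to $r_j$ for each $j<m$.

Every element outside the ruler also has an $R$-edge to $r_m$, and one to $r_j$ for each of its intended colours $j$. A concept name $X$ holds exactly at the tags $(d,U)$ with $d\in U_X^{\mathcal J_Z}$. All other roles are empty on the block.

Let $\mathcal I$ be the disjoint union of all blocks, together with one new element for each individual of $\mathcal O$. For every $R$, each of these new elements has an $R$-edge to every main element of every $R$-block.

Fix $R$. In an $R$-block, $r_j$ belongs to $H_j$ and to no other $H_i$. Every other element of the block starts a path of length $m+1$, so it is in none of $H_0,\dots,H_m$. No ruler element has a successor in $H_m$. Hence $\mathsf{Col}_j$ holds in the block exactly at the elements with intended colour $j$. It holds nowhere outside the $R$-blocks: individuals have only main elements as $R$-successors, and elements of other blocks have no $R$-successors.

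It follows that the $R$-decoding of $\mathcal I$ is the disjoint union of the $\mathcal J_Z$ for the end nodes $Z$ of $G_R$. This union respects $G_R$, so (19) gives all instances of (13)–(15).

In the decoding, $\mathsf{Sel}_Z$ holds exactly on $\mathcal J_Z$, which is anchored at $Z$. Since individuals see all main elements, (16) and (17) hold. A main element has at most one incoming link of each colour, and a link has exactly one predecessor, so (18) holds. Thus $\mathcal I\models\mathcal O$.

**Query clauses.** Take a model of $\mathcal O$ and a nontrivial query clause. Add an isolated element belonging to exactly the concept names on the left of the clause. Every left-hand side in Table 2 is a nominal or requires an $R$-successor, so the result is still a model of $\mathcal O$. It falsifies the clause. ∎

## B Complexity results

*Proof of Proposition 1.* In the diagram of $\mathcal O_{M,w}$ we have $W(Y_n)=\{w\}$. Every other end node is isolated and is not a start node. The first claim follows from Theorem 1, and it gives a reduction of $L(M)$ to $\mathrm{Sat}(P_M)$.

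For the converse reduction, compute the diagrams and test each end node $Z$ as follows. Compute the nodes that are live for $Z$; if there are none, then $Z$ is good. Otherwise, for each live $X$ let $u(X)$ be the label of some shortest walk from a start node to $X$. Live start nodes receive the empty word. We claim that $W(Z)$ is a singleton iff
$$u(Y)=u(X)\,a\quad\text{for every edge }X\xrightarrow{a}Y\text{ between live nodes.}$$
If $W(Z)$ is a singleton, then all walks from start nodes to a live node have the same label, as in the proof of Lemma 2(2), so the equations hold. If the equations hold, then induction along a walk shows that every walk from a start node to $Z$ has label $u(Z)$.

Goodness of $Z$ is thus decided in polynomial time with at most one query $u(Z)\in L(M)$. By Theorem 1, a query clause is entailed iff it is trivial or the ontology is unsatisfiable. This gives the claim about tractability. ∎

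*Proof of Theorem 2.* Let $L$ be decided in nondeterministic time $2^{O(n^k)}$, and let $L'=\{w\,1\,0^{|w|^{2k}}\mid w\in L\}$. Then $L'$ is polynomial-time Turing equivalent to $L$. It is decided by a one-tape machine $T$ all of whose computations have $2^{O(\sqrt n)}$ steps. If $L$ is in ExpTime, we choose $k$ and $T$ so that $T$ is deterministic.

By T1 and T2, $L(M_T)$ and $L'$ differ on finitely many words. Proposition 1 shows that $P_{M_T}$ is as required. ∎

*Proof of Corollary 1.* Ladner [1975] proved that for every decidable $B\notin\mathrm{PTime}$ there is an $A\notin\mathrm{PTime}$ such that $A$ is polynomial-time many-one reducible to $B$, but $B$ is not polynomial-time Turing reducible to $A$. Take $B$ to be ExpTime-complete and apply Theorem 2 to $A$.

For undecidability, use the time hierarchy theorem to fix $K\notin\mathrm{PTime}$ decidable in deterministic time $2^{O(\sqrt n)}$. Given a machine $e$, let $T$ on input $w$ simulate $e$ on the empty input for $|w|$ steps. It rejects if $e$ has not halted, and otherwise decides whether $w\in K$. By T1 and T2, $L(M_T)$ is finite if $e$ never halts, and otherwise differs from $K$ on finitely many words. So $P_{M_T}$ is tractable iff $e$ never halts. ∎

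## C Pay-as-you-go behaviour

### C.1 Proof of the lower bound

We use the recursion theorem in the following form [Sipser, 2012, Section 6.1]. For every one-tape program taking a machine description and a word, there is a one-tape machine $T$ that, on input $w$, writes its own description next to $w$ and then runs the program. The first phase is deterministic and takes time polynomial in $|w|$.

*Proof of Theorem 3.* For part 1, suppose that refutations can be checked in time $O((|\mathcal O|+|\pi|)^k)$ on a multi-tape machine, with $k\ge1$. Let $\varepsilon=1/(3k)$. The recursion theorem gives a nondeterministic one-tape machine $T$ that acts as follows on any input of length $n$.

1. It obtains its own description and computes $M=M_T$ and $\mathcal O_n=\mathcal O_{M,0^n}$.
2. It guesses a string $\pi$ of length at most $2^{\lfloor\varepsilon n\rfloor}$.
3. It accepts if $\pi$ is a refutation of $\mathcal O_n$, and rejects otherwise.

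Allowing for the quadratic cost of using one tape, every computation has at most $n^{O(1)}2^{2n/3}$ steps. This is at most $2^n$ for all $n$ from some $n_0$ onwards.

Suppose that some $\mathcal O_n$ has a refutation of length at most $2^{\lfloor\varepsilon n\rfloor}$. Then $T$ accepts $0^n$, so $0^n\in L(M)$ by T1. By Proposition 1, $\mathcal O_n$ is satisfiable, which contradicts the soundness of the calculus. Hence no $\mathcal O_n$ has such a refutation.

Consequently, all computations of $T$ reject. By T2, $L(M)$ contains no word of length at least $n_0$. By Proposition 1, $P_M$ is tractable and $\mathcal O_n$ is unsatisfiable for all $n\ge n_0$. The ontology $\mathcal O_n$ consists of $n+2$ instances of a fixed pattern, with names of length $O(\log n)$. This proves part 1.

For part 2, let $\mathcal A$ be the algorithm, given as a multi-tape machine. Replace steps 2 and 3 by the following: simulate $\mathcal A$ on $\mathcal O_n$ for $2^{\lfloor n/3\rfloor}$ steps, accept if it has reported unsatisfiability, and reject otherwise. Now $T$ is deterministic, so $P_M$ is in $\mathcal{ALCO}$. The same time bound holds.

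If $T$ accepted an input of length $n$, it would accept $0^n$. Then $\mathcal O_n$ would be satisfiable and $\mathcal A$ would be incorrect. So $T$ always rejects, $P_M$ is tractable, and $\mathcal O_n$ is unsatisfiable for all large $n$. For these $n$, the algorithm must report unsatisfiability, and it does not do so within $2^{\lfloor n/3\rfloor}$ steps. ∎

### C.2 Lists of fragments

*Proof of Proposition 2.* Let process $0$ be a decision procedure for $\mathcal{ALCHOIQ}$. For $i\ge1$, process $i$ computes $\Gamma_i$ and $\mathcal A_i$, checks whether the input is a $\Gamma_i$-ontology, and if so runs $\mathcal A_i$. Interleave the processes, giving process $i$ a fraction $2^{-i-1}$ of the steps, and return the first answer.

Every answer is correct, and process $0$ ensures termination. For fixed $i$, the overhead over $\mathcal A_i$ is polynomial. ∎

### C.3 Exponentially bounded calculi

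*Proof of Theorem 4.* Statement 1 clearly implies statement 2.

**From 3 to 1.** Let $\Pi^*$ be quasi-optimal. Since satisfiability is in NExpTime, the Cook–Levin construction gives a polynomial $q$ and formulas $\varphi_{\mathcal O}$, computable in time $2^{q(|\mathcal O|)}$, such that $\varphi_{\mathcal O}$ is a tautology iff $\mathcal O$ is unsatisfiable. Let a refutation of $\mathcal O$ be a $\Pi^*$-proof of $\varphi_{\mathcal O}$ together with $2^{q(|\mathcal O|)}$ padding symbols. This defines a calculus.

Suppose that $\mathrm{Sat}(\Gamma)$ is decidable in time $2^{r(|\mathcal O|)}$ for a polynomial $r$. Extend $\Pi^*$ to a system $\Pi$ by allowing an additional kind of proof of $\varphi_{\mathcal O}$. It consists of an unsatisfiable $\Gamma$-ontology $\mathcal O$ together with $2^{q(|\mathcal O|)+r(|\mathcal O|)}$ padding symbols. The padding makes these proofs checkable in polynomial time, so $\Pi$ is a propositional proof system.

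By quasi-optimality, each such $\varphi_{\mathcal O}$ has a $\Pi^*$-proof of length exponential in a polynomial of $|\mathcal O|$. The calculus is thus exponentially bounded on $\Gamma$-ontologies.

**From 2 to 3.** We adapt the use of consistency statements in [Krajíček and Pudlák, 1989], letting an ontology express the soundness of a proof checker. Fix a calculus as in statement 2, and write $b(n)=2^{\lfloor\sqrt n\rfloor}$.

For a deterministic machine $V$, let $T_V$ be the following nondeterministic one-tape machine. On an input of length $n$, it guesses a formula $\varphi$ and a string $\pi$ with $|\varphi|+|\pi|\le b(n)$, and an assignment to the variables of $\varphi$. It accepts if $V$ accepts $(\varphi,\pi)$ within $b(n)$ steps and the assignment falsifies $\varphi$. Otherwise it rejects.

The machine $T_V$, and hence its automaton $M_V$, can be computed from $V$ in polynomial time. For fixed $V$, all computations of $T_V$ have $2^{O(\sqrt n)}$ steps.

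A $\Pi^*$-proof of $\varphi$ is either a truth table showing that $\varphi$ is a tautology, or a tuple $(V,\pi,0^n,1^{b(n)},\sigma)$ such that

- $|\varphi|+|\pi|\le b(n)$,
- $V$ accepts $(\varphi,\pi)$ within $b(n)$ steps, and
- $\sigma$ is a refutation of $\mathcal O_{M_V,0^n}$.

These conditions can be checked in polynomial time. Suppose that such a tuple existed for a non-tautology $\varphi$. Then $T_V$ would accept $0^n$. By T1 and Proposition 1, $\mathcal O_{M_V,0^n}$ would be satisfiable and could have no refutation. Hence $\Pi^*$ is a propositional proof system.

Now let $V$ be the checker of any propositional proof system $\Pi$. Then $T_V$ never accepts, so $L(M_V)$ is finite by T2, and $P_{M_V}$ is tractable. For all large $n$, the ontology $\mathcal O_{M_V,0^n}$ is unsatisfiable. By statement 2, it has a refutation $\sigma$ of length $2^{n^{O(1)}}$.

Given a $\Pi$-proof $\pi$ of $\varphi$, let $s=|\varphi|+|\pi|$. Choose such an $n$ with $n=O((2+\log s)^2)$ and with $b(n)$ at least $s$ and at least the running time of $V$ on $(\varphi,\pi)$. Then $(V,\pi,0^n,1^{b(n)},\sigma)$ is a $\Pi^*$-proof of $\varphi$ of length $2^{(2+\log s)^{O(1)}}$, where the constants depend only on $\Pi$ and the calculus. Thus $\Pi^*$ is quasi-optimal. ∎
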